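# Learning on Graph with a Deflated Kernel Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized estimator used for multi-category transductive learning on graphs. The oracle inequality of Ando and Zhang controls its expected error through the diagonal of the kernel. We show that for the least squares, hinge and logistic losses, any part of rank $r$ can first be removed from the kernel. The price is $O(r/n)$ for least squares. For the hinge loss it is $O(r/n)$ per class times a double logarithm, and this double logarithm is necessary. The estimator is unchanged, and the bound also holds with high probability, with no factor $\ln n$. The result interpolates between the optimal margin and dimension bounds for support vector machines. It also shows that the unnormalized Laplacian attains the rate previously derived for the optimally normalized one.

## 1 Introduction

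A common way to classify the nodes of a graph is to fit the labeled nodes under a quadratic penalty, whose inverse is a kernel matrix. Ando and Zhang [1] (see also [10]) proved an oracle inequality for this method, and it remains the basis of recent work [13]. It bounds the expected error by the best regularized risk plus a moment of the diagonal of the kernel.

The diagonal can be large merely because of a few directions, which few labels would suffice to learn. On a clustered graph, these are the cluster indicators. In [1] they are handled by changing the kernel, through normalization or dimension reduction. We ask whether the estimator handles them by itself.

For the binary hard-margin SVM, the two extreme cases are understood. In dimension $r$, its error is $O((r+\ln(1/\delta))/n)$ with probability $1-\delta$ [4]. With radius $R$ and margin $\gamma$, it is $O((R^2/\gamma^2+\ln(1/\delta))/n)$ [7] (see also [6]). Bounds that hold uniformly over all large-margin classifiers must lose a logarithm [11]. None of these results benefits from data that are only close to a low-dimensional subspace.

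Trading dimension against residual margin is the idea behind the margin-adapted dimension of [15], where the upper bound has a slow rate and logarithmic factors. Eigenvalue bounds based on local complexities [2, 16, 19] give fast rates under a variance condition, which we do not assume. On graphs, Herbster [8] designed an online algorithm that pays separately for the number of clusters and for the cut.

This paper has two aims. The first is an oracle inequality in which a low-rank part of the kernel is charged by its rank and only the remainder by its diagonal. The second is to determine how far that inequality can be improved. The main tool is a sampling lemma: after a few deletions, a random subset of the training set is dominated, in every direction, by the regularizer and the remaining data.

## 2 Transductive Learning Model

There are $m$ nodes with fixed labels $y_j\in\{1,\dots,K\}$. The labels are revealed on a uniformly random set $Z_n$ of $n<m$ nodes. Write $n_*=\min(n,m-n)$.

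Let $\mathbf K$ be a positive semi-definite kernel, the Gram matrix of vectors $x_1,\dots,x_m$, and let $R^2=\max_j\mathbf K_{j,j}$. For $f\in\mathbb R^{mK}$, let $f^T\mathbf Q_{\mathbf K}f$ be the infimum of $\sum_k\|w_k\|^2$ subject to $f_{j,k}=\langle w_k,x_j\rangle$. For invertible $\mathbf K$ this is $\sum_kf_{\cdot,k}^T\mathbf K^{-1}f_{\cdot,k}$. With $\phi(f_j,y_j)=\sum_k\phi_0(f_{j,k},\delta_{k,y_j})$, the estimator is

$$\hat f(Z_n)=\arg\min_f\Big[\frac1n\sum_{j\in Z_n}\phi(f_j,y_j)+\lambda f^T\mathbf Q_{\mathbf K}f\Big].\tag{1}$$

It predicts a class with the largest score. Let $\mathbf{err}(Z_n)$ be the fraction of unlabeled nodes that it misclassifies. Define

$$\mathcal R(f)=\frac1m\sum_{j=1}^m\phi(f_j,y_j)+\lambda f^T\mathbf Q_{\mathbf K}f,\qquad \mathbf{tr}_p(\mathbf K)=\Big(\frac1m\sum_j\mathbf K_{j,j}^p\Big)^{1/p}.$$

Theorem 1 of [1] states that, for constants $a,b,c$ determined by the loss and all $p>0$,

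$$\mathbf E\,\mathbf{err}(Z_n)\le\frac1a\inf_f\mathcal R(f)+\Big(\frac{b\,\mathbf{tr}_p(\mathbf K)}{\lambda nc}\Big)^p.\tag{2}$$

We treat the three losses below, to each of which (2) applies. The hinge loss has the usual targets $\pm1$, whereas the SVM example in [1] uses a shifted version.

| Loss | $\phi_0(x,y)$ | $\bar K$ | $\nu$ |
|---|---|---|---|
| least squares | $(x-y)^2$ | $1$ | $1$ |
| hinge | $(1-(2y-1)x)_+$ | $K$ | $\ln\ln(16+R^2/(\lambda n))$ |
| logistic | $\ln(1+e^{-(2y-1)x})$ | $K$ | $\ln(2+R^2/(\lambda n))$ |

Throughout, $C$ is a universal constant that may change from line to line. Our main result is proved in Appendix A.

**Theorem 1** *Use one of these losses in (1), with any $\lambda>0$. Let $0\preceq\mathbf K_0\preceq\mathbf K$ have rank at most $r$. Let $\pi$ be the fraction of nodes with $(\mathbf K-\mathbf K_0)_{j,j}>\lambda n$, so that*

$$\pi\le\Big(\frac{\mathbf{tr}_p(\mathbf K-\mathbf K_0)}{\lambda n}\Big)^p\quad\text{for all }p>0.$$

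*Then*

$$\mathbf E\,\mathbf{err}(Z_n)\le C\Big[\inf_f\mathcal R(f)+\pi+\frac{\bar Kr\nu}{n}\Big].$$

*Moreover, for each $f$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathbf{err}(Z_n)\le C\Big[\mathcal R(f)+\pi+\frac{\bar Kr\nu}{n}+\frac{(\bar K+M_f)\ln(2/\delta)}{n_*}\Big],$$

*where $M_f=\max_j\phi(f_j,y_j)$. For least squares, we have explicitly*

$$\mathbf E\,\mathbf{err}(Z_n)\le16\inf_f\mathcal R(f)+\pi+\frac{7r}{n}.\tag{3}$$

The matrix $\mathbf K_0$ appears only in the analysis, so the bounds can be minimized over it. The choice $\mathbf K_0=0$ recovers (2) for these losses up to a constant factor, and (3) then recovers Corollary 1 of [1] with the same constants.

Inequality (3) follows from a leverage calculation of a familiar kind (compare [12]). The other statements need a new argument, and the constant $C$ that it produces is large.

The same argument covers hard-margin classification.

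**Corollary 1** *Let $s_j\in\{\pm1\}$ be binary labels with $s_j\langle w_*,x_j\rangle\ge1$ for all $j$. Suppose every $x_j$ is within distance $\rho>0$ of a fixed subspace of dimension $r$. With probability at least $1-\delta$, the homogeneous hard-margin SVM satisfies*

$$\mathbf{err}(Z_n)\le C\Big[\frac{r\ln\ln(16+R^2/\rho^2)+\rho^2\|w_*\|^2}{n}+\frac{\ln(2/\delta)}{n_*}\Big].$$

Applying this to $m$ independent examples and letting $m\to\infty$ gives the same bound for i.i.d. samples, with $n_*=n$. The case $r=0$ is the rate of [7]. For data exactly in the subspace, we obtain the rate of [4] up to the double logarithm.

Between these cases, both earlier bounds can be trivial. For example, let the ambient dimension be $n$, and let $r=O(1)$, $\rho\|w_*\|=1$ and $R/\rho=n$. Our complexity term is then $O((\ln\ln n)/n)$.

## 3 Rank and Graph Cut

Let $\mathcal L$ be the Laplacian of a weighted graph $G$. Let $\mathbf S$ be a diagonal matrix of positive scaling factors $\mathbf S_j$, and let $\mathcal L_{\mathbf S}=\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2}$. Following [1], take

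$$\mathbf K=\mathbf S^{1/2}(\alpha\mathbf I+\mathcal L)^{-1}\mathbf S^{1/2},\qquad\alpha>0.$$

The label encoding $\bar f_{j,k}=\delta_{y_j,k}$ has penalty $\alpha s+\mathbf{cut}(\mathcal L_{\mathbf S},y)$, where $s=\sum_j\mathbf S_j^{-1}$ and $\mathbf{cut}(\mathcal L_{\mathbf S},y)=\sum_k\bar f_{\cdot,k}^T\mathcal L_{\mathbf S}\bar f_{\cdot,k}$.

### 3.1 Generalization analysis using pure components

Partition the nodes into *pure components* $V_1,\dots,V_q$. This means that each $V_\ell$ has a single label and induces a connected subgraph $G_\ell$. Let $\lambda_2(G_\ell)$ be its spectral gap, taken to be $\infty$ for a single node.

**Theorem 2** *Use the least squares loss. For $p>0$, let*

$$\tau_p=\Big(\frac1m\sum_\ell\sum_{j\in V_\ell}\frac{\mathbf S_j^p}{\lambda_2(G_\ell)^p}\Big)^{1/p}.$$

*For every $\alpha>0$ there is a sample-independent $\lambda$ such that, with probability at least $1-\delta$,*

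$$\mathbf{err}(Z_n)\le C\Big[\Big(\frac{(\alpha s+\mathbf{cut}(\mathcal L_{\mathbf S},y))\,\tau_p}{n}\Big)^{p/(p+1)}+\frac qn+\frac{\ln(2/\delta)}{n_*}\Big].$$

*The same bound holds in expectation without the last term.*

**Proof** Write $x_j=\sqrt{\mathbf S_j}\,\bar x_j$, where the $\bar x_j$ have Gram matrix $(\alpha\mathbf I+\mathcal L)^{-1}$. Let $E$ be spanned by the $q$ centroids of the sets $\{\bar x_j:j\in V_\ell\}$. Let $\mathbf K_0$ be the Gram matrix of the projections of the $x_j$ onto $E$.

For $j\in V_\ell$, put $g=e_j-\mathbf 1_{V_\ell}/|V_\ell|$. This vector is supported on $V_\ell$, sums to zero and has norm at most one. Removing the edges between components can only increase $(\alpha\mathbf I+\mathcal L)^{-1}$ in the semi-definite order. Therefore

$$(\mathbf K-\mathbf K_0)_{j,j}\le\mathbf S_j\,g^T(\alpha\mathbf I+\mathcal L)^{-1}g\le\mathbf S_j/\lambda_2(G_\ell).\tag{4}$$

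Apply Theorem 1 with $f=\bar f$, for which $M_f=0$. Choose $\lambda$ so that $\mathcal R(\bar f)=(\tau_p/(\lambda n))^p$. If $\tau_p=0$, then $q=m$ and the claim is trivial. ■

In Theorem 4 of [1], the parameter $\alpha$ is balanced against a term that depends on the component sizes. Here that term is replaced by $q/n$, and $\alpha$ may be arbitrarily small.

### 3.2 The unnormalized Laplacian

Take $\mathbf S=\mathbf I$ and $q<m$. Let $\mu=\min_\ell\lambda_2(G_\ell)$, $\lambda=1/(n\mu)$ and $\alpha\le\mu/m$. Then (4) gives $\pi=0$, so with probability at least $1-\delta$,

$$\mathbf{err}(Z_n)\le C\Big[\frac{q+\mathbf{cut}(\mathcal L,y)/\mu}{n}+\frac{\ln(2/\delta)}{n_*}\Big].$$

For unbalanced components, the bound of [1] with $\mathbf S=\mathbf I$ can be of order $\sqrt{q/n}$ even when the cut is zero. The rate $q/n$ is obtained there by setting $\mathbf S_j=|V_\ell|$ for $j\in V_\ell$. Our first term is at most a constant times that optimally normalized bound. Thus normalization is not needed for this rate, although it may still help in practice.

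## 4 Dimension Reduction

Let $\mathbf K$ be an orthogonal projection of rank $r$, and let $\bar\delta=m^{-1}\sum_k\|\mathbf K\bar f_{\cdot,k}-\bar f_{\cdot,k}\|^2$. The proof of Theorem 6 of [1] bounds the expected least squares classification error by $16\bar\delta+32\sqrt{r/n}$. Taking $\mathbf K_0=\mathbf K$ in (3) gives $16\bar\delta+16\lambda m+7r/n$, where $\lambda$ can be arbitrarily small.

Theorem 1 also applies when no eigenvectors are discarded. Let a general $\mathbf K$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and let $\mathbf K_0$ be its leading part of rank $r$. With $p=1$, the trace term in (2) is replaced, up to a constant, by

$$\min_r\Big[\frac{\bar Kr\nu}{n}+\frac{1}{\lambda nm}\sum_{i>r}\sigma_i\Big].$$

## 5 Lower Bounds

In this section there are two classes and $m=n+1$.

### 5.1 The rank term

For any kernel, let $\rho_r$ be the least value of $\max_j\operatorname{dist}(x_j,E)$ over subspaces $E$ of dimension at most $r$.

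**Theorem 3** *Suppose $1\le r\le n$ and $\rho_r>0$. There is a problem whose nodes are copies of nodes of the given kernel, with random labels, on which every method has expected error at least $r/(2(n+1))$. Its labels have a unit-margin separator with $\mathbf E\|w_*\|^2\le(r+1)/\rho_r^2$.*

**Proof** Choose $r+1$ vectors whose Gram matrix $\Gamma$ has the largest determinant. Each is a farthest point from the span of the other $r$, so $(\Gamma^{-1})_{j,j}\le\rho_r^{-2}$. Give them independent uniform signs. The minimum-norm interpolant has expected squared norm $\operatorname{tr}\Gamma^{-1}\le(r+1)/\rho_r^2$.

Use $r$ of the vectors once, and repeat the last one, with its label, to fill the $m$ nodes. When the unlabeled node is one of the first $r$, its label is independent of the data. ■

With $\lambda n=\rho_r^2$, Theorem 1 gives the hinge loss an expected error of $O(r\nu/n)$ on this problem. In this sense it is sharp for every kernel, up to $\nu$.

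### 5.2 The double logarithm

In view of [4] and [7], one might expect $\nu$ to be removable for the hinge loss. The next result shows that it is not.

**Theorem 4** *Let $q,L\ge1$ be integers with $q(L+1)\le n+1$, and let $\lambda=1/(2n)$. There is a hinge loss problem with $r=3q$, $\pi=0$, $\inf_f\mathcal R(f)\le q/n$ and $\nu\le CL$, for which $\mathbf E\,\mathbf{err}(Z_n)\ge qL/(n+1)$.*

**Proof** All nodes have label 1, so the second score is the negative of the first. Let $\beta_0=1/2$ and $\xi_0=0$. For $1\le i\le L$, put

$$s_i=2^{8^i},\qquad\beta_i=s_i^{-3},\qquad\xi_i=(s_i^2,\ is_i^2,\ e_i/2)\in\mathbb R^2\times\mathbb R^L.$$

The vector $w'=\sum_i\beta_i\xi_i$ has norm less than $1/2$. Define

$$w_0=\Big(\sum_{i=0}^L\beta_i-\|w'\|^2\Big)^{1/2}\ge\frac12,\qquad w=(w_0,w'),\qquad x_i=\Big(\frac{1-\langle w',\xi_i\rangle}{w_0},\ \xi_i\Big).$$

Then $\langle w,x_i\rangle=1$ for $0\le i\le L$, and $w=\sum_i\beta_ix_i$. Hence $\|w\|^2=\sum_i\beta_i\le1$. Each $x_i$ has squared distance at most $1/4<\lambda n$ from the span of the first three coordinates. Also $\|x_i\|\le CLs_L^2$, so $\nu\le CL$.

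Leave out a node $j\ge1$, and write $\Delta_i=\langle\Delta,x_i\rangle$. Moving from $w$ to $w+\Delta$ changes $n$ times the objective of the first class by

$$\frac12\|\Delta\|^2+\sum_i\beta_i\Delta_i+\sum_{i\ne j}(-\Delta_i)_+\ \ge\ \beta_j\Delta_j.\tag{5}$$

Consider

$$\Delta=s_j^{-2}\Big(0,\ -2(j+1),\ 2,\ 4\sum_{1\le i<j}(j+1-i)s_i^2e_i\Big).$$

It has $\Delta_i=0$ for $i<j$, and $\Delta_i=2(i-j-1)s_i^2/s_j^2$ for $i\ge j$. In particular $\Delta_j=-2$. Since $s_{i+1}=s_i^8$ and $s_1=256$,

$$\|\Delta\|^2\le s_j^{-4}\Big(4(j+1)^2+4+16j^2(j-1)\sqrt{s_j}\Big)\le\beta_j,$$

$$\sum_{i>j}\beta_i\Delta_i=\frac2{s_j^2}\sum_{i\ge j+2}\frac{i-j-1}{s_i}\le\frac{\beta_j}4.$$

For this $\Delta$, the left side of (5) is at most $-5\beta_j/4$. By (5), the optimal $\Delta$ therefore has $\Delta_j\le-5/4$, and node $j$ is misclassified.

Now take $q$ orthogonal copies of this configuration, and fill the remaining nodes with repetitions of one $x_0$. The copies decouple, and the repetitions affect neither estimate. Each of the $qL$ nodes with index $j\ge1$ is misclassified when it is left out. ■

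### 5.3 Other loss functions

Some restriction on the loss is necessary. The absolute loss $|x-y|$ satisfies the assumptions of (2), but admits no bound of the form in Theorem 1.

To see this, let $r,s\ge2$, $m=2rs$ and $\lambda=1/n$. Give all nodes label 1, so that the second score is zero. With $\bar e=r^{-1}\sum_{g=1}^re_g$, use $rs$ copies of $3e_0$ and $s$ copies of each vector

$$3\big((1-2/r)e_0+e_g-\bar e\big),\qquad g=1,\dots,r.$$

The scores $f_0,\dots,f_r$ on these groups always satisfy $\sum_{g\ge1}(1-f_g)+(r-2)(f_0-1)=2$.

If a node of group $g\ge1$ is left out, this identity shows that the total loss is at least $2s-(1-f_g)$. The vector $(e_0-2e_g)/3$ has total loss $2s-2$ and squared norm $5/9$. Hence the minimizer has $f_g\le-4/9$, and the expected error is at least $1/2$.

On the other hand, the kernel has rank $r$, with $r/n\le1/s$ and $R^2\le18$. The vector $e_0/3$ gives $\inf_f\mathcal R(f)\le1/r+1/(9n)$. A bound of the form in Theorem 1 would tend to zero as $r,s\to\infty$.

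## 6 Conclusion

For three standard losses, regularized graph learning adapts to any low-rank part of its kernel, both in expectation and with high probability. For the hinge loss, the cost includes a double logarithm that cannot be removed from the bound in expectation. We have not determined whether this factor is sharp when $m$ is much larger than $n$, or whether the logarithm for the logistic loss and the factor $K$ in the confidence term are necessary.

## A Proof of Theorem 1

We count the sets of nodes that are all misclassified when they are removed together. Hanneke and Kontorovich [7] pass from such a count to a risk bound for the hard-margin SVM. We obtain the count from disjoint events for a random subset, as in Tuza's proof of a Bollobás-type inequality [17].

The new ingredient is Lemma 1. Its sequential potential argument is modeled on spectral sparsification [3, 5], where measures of convex bodies have also been used [14]. Our potential is a relative of the Wills functional [18].

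A *$\theta$-random subset* contains each element independently with probability $\theta$. Let $H(t)=\min(t^2,|t|)$.

**Lemma 1** *For each $\epsilon\in(0,1]$ there are $\theta_0\in(0,1)$ and $C_\epsilon$ with the following property. Let $v_1,\dots,v_N\in\mathbb R^d$, let $E$ be a subspace of dimension $r$, and let $W$ be a $\theta_0$-random set of indices. There is a set $D=D(W)$ with*

$$\mathbf E|D|\le C_\epsilon\Big(r+\sum_j\operatorname{dist}(v_j,E)^{20}\Big)$$

*such that, whenever $T\subseteq W\setminus D$ and $|\langle v_j,h\rangle|\ge2$ for all $j\in T$,*

$$\sum_{j\in T}|\langle v_j,h\rangle|\le4\|h\|^2+8\epsilon\sum_{i=1}^NH(\langle v_i,h\rangle).\tag{6}$$

**Proof** Let $\chi(t)=t^{20}$ for $|t|\le1$, and $\chi(t)=20|t|-19$ otherwise. This function is even and convex, and $\chi(2t)\le2^{20}\chi(t)$. With $A=2^{19}$,

$$\chi(t+t')\le A(\chi(t)+\chi(t')),\qquad(|t|-\tfrac12)_+\le A\chi(t),\qquad\chi\le20H.$$

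Put $\Psi(h)=\sum_j\chi(\langle v_j,h\rangle)$, and set $\eta'=\epsilon/40$, $\eta=\eta'/(2A^2)$ and $\theta_0=\eta/40$. For a function $F$ on $\mathbb R^d$, write $\Phi(F)=\ln\int e^{-F}$.

*Step 1: the range of the potential.* For $s>0$, let

$$F_s(x)=\max_h\big[\langle x,h\rangle-\tfrac12\|h\|^2-s\Psi(h)\big].$$

This function is even and convex, and it grows quadratically because $\Psi$ is Lipschitz. The maximizer $h=h_s(x)$ equals $\nabla F_s(x)$ and is 1-Lipschitz in $x$. Moreover $\partial_sF_s(x)=-\Psi(h)$. If $\mathbf E_s$ denotes expectation under the density proportional to $e^{-F_s}$, then $\frac d{ds}\Phi(F_s)=\mathbf E_s\Psi(h)$.

Let $P$ be the orthogonal projection onto $E$. Comparing $h$ with $h-Ph$ in the maximum gives

$$s\Psi(h)\le\langle x,Ph\rangle+s\Psi(h-Ph).$$

Integration by parts gives $\mathbf E_s\langle x,Ph\rangle=r$.

Next, $F_s(x-z)\le F_s(x)-\langle h,z\rangle+\|z\|^2/2$ for all $z$. Since $\int e^{-F_s(x-z)}dx$ does not depend on $z$, it follows that $\mathbf E_se^{\langle h,z\rangle}\le e^{\|z\|^2/2}$. Hence

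$$\mathbf E_s\chi(\langle h,z\rangle)\le\mathbf E_s\langle h,z\rangle^{20}\le C\|z\|^{20}.$$

Apply this with $z=v_j-Pv_j$, and integrate over $s\in[\eta,\eta']$:

$$\Phi(F_{\eta'})-\Phi(F_\eta)\le r\ln(2A^2)+C\sum_j\operatorname{dist}(v_j,E)^{20}.\tag{7}$$

*Step 2: two operations.* Let $F$ be finite, even and convex, with at least quadratic growth. For a vector $v$, define

$$F^+(x)=\min_{|t|\le\eta}\big[F(x-tv)+|t|/2\big],$$

$$F^-(x)=\max\{F(x),\ F(x+v)-1,\ F(x-v)-1\}.$$

Both functions have the same properties as $F$, and $F^+\le F\le F^-$. Their convex conjugates satisfy

$$(F^+)^*(h)=F^*(h)+\eta(|\langle v,h\rangle|-\tfrac12)_+,\qquad(F^-)^*(h)\le F^*(h)-(|\langle v,h\rangle|-1)_+.\tag{8}$$

We claim that

$$\int\big(e^{-F}-e^{-F^-}\big)\le\frac9\eta\int\big(e^{-F^+}-e^{-F}\big).\tag{9}$$

This is trivial if $v=0$. Otherwise, by integrating over lines parallel to $v$, it suffices to treat $v=1$ and a convex, not necessarily even, function $F$ on $\mathbb R$.

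Put $g=e^{-F}$. Let $x_+$ minimize $F(x)-x$, and let $x_-$ minimize $F(x)+x$. Then $x_-\le x_+$. We have $g(x)\le e\,g(x+1)$ for $x\le x_+-1$, and $g(x)\le g(x_+)e^{x_+-x}$ everywhere. Thus

$$\int\big(g(x)-e\,g(x+1)\big)_+dx\le e\,g(x_+).$$

Together with the mirror-image estimate, this bounds the left side of (9) by $e(g(x_+)+g(x_-))$.

Let $I=\int_{x_+}^\infty g\le g(x_+)$. Taking $t=\min(x-x_+,\eta)$ in the definition of $F^+$ gives

$$\int_{x_+}^\infty(e^{-F^+}-g)\ge2(1-e^{-\eta/2})g(x_+)-(1-e^{-\eta/2})I\ge\frac\eta3g(x_+).$$

The corresponding estimate holds to the left of $x_-$. Since $3e<9$, this proves (9).

*Step 3: domination up to an additive error.* Start with $F=F_\eta$ and visit $j=1,\dots,N$. At step $j$, use $v=v_j$ and set $\gamma_j=e^{\Phi(F^+)-\Phi(F)}-1$.

- If $\gamma_j>\eta/18$, put $j$ in a set $D_1$ and replace $F$ by $F^+$.
- Otherwise, replace $F$ by $F^-$ if $j\in W$, and by $F^+$ if $j\notin W$.

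In the first case, $\Phi$ increases by at least $\eta/36$. In the second case, $\gamma_j$ is determined by the earlier steps. By (9), the conditional expected increase is at least

$$(1-\theta_0)\frac{\gamma_j}2-\theta_0\frac{18\gamma_j}\eta\ge0.$$

The final function $F$ therefore satisfies $\mathbf E\Phi(F)\ge\Phi(F_\eta)+\frac\eta{36}\mathbf E|D_1|$.

Define

$$\Theta(h)=\sum_{j\in W\setminus D_1}(|\langle v_j,h\rangle|-1)_+,\qquad\mu=\sup_z\big[\Theta(z)-\tfrac12\|z\|^2-\eta'\Psi(z)\big]\ge0.$$

By (8), $F^*(h)\le\frac12\|h\|^2+2A\eta\Psi(h)-\Theta(h)$. Since $\Theta$ is even and convex, $\Theta(h+z)+\Theta(h-z)\ge2\Theta(z)$. Averaging the two inequalities $F(x)\ge\langle x,h\pm z\rangle-F^*(h\pm z)$ gives

$$F(x)\ge\big[\langle x,h\rangle-\tfrac12\|h\|^2-\eta'\Psi(h)\big]+\big[\Theta(z)-\tfrac12\|z\|^2-\eta'\Psi(z)\big].$$

Hence $F\ge F_{\eta'}+\mu$, and

$$\mathbf E\mu+\frac\eta{36}\mathbf E|D_1|\le\Phi(F_{\eta'})-\Phi(F_\eta).\tag{10}$$

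*Step 4: removing the additive error.* Call $T\subseteq W\setminus D_1$ *heavy* if (6) fails for some $h$ with $|\langle v_j,h\rangle|\ge2$ on $T$. Take a maximal family of disjoint heavy sets $T_a$, with witnesses $h_a$, and let $D_2$ be its union. Put

$$S=\sum_a\sum_{j\in T_a}|\langle v_j,h_a\rangle|\ge2|D_2|.$$

Let $z=\sum_a\sigma_ah_a$, with independent uniform signs $\sigma_a$. For $j\in T_a$, Jensen's inequality conditional on $\sigma_a$ gives $\mathbf E_\sigma(|\langle v_j,z\rangle|-1)_+\ge|\langle v_j,h_a\rangle|/2$. So $\mathbf E_\sigma\Theta(z)\ge S/2$.

Since $\sqrt H$ is subadditive, $H(t+t')\le2H(t)+2H(t')$. Separating the terms with $|t_a|\le1$ from the others, we get $\mathbf E_\sigma H(\sum_a\sigma_at_a)\le2\sum_aH(t_a)$. Using $\chi\le20H$ and $40\eta'=\epsilon$, we conclude that

$$\mu\ge\frac S2-\sum_a\Big[\frac12\|h_a\|^2+\epsilon\sum_iH(\langle v_i,h_a\rangle)\Big]\ge\frac S2-\frac S8\ge\frac34|D_2|.$$

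Let $D=D_1\cup D_2$. By maximality, $W\setminus D$ contains no heavy set. The bound on $\mathbf E|D|$ follows from (7) and (10). ■

From now on, fix $\epsilon=1/768$ and the corresponding $\theta_0$. Write $\Delta_j=\langle\Delta,x_j\rangle$, and define

$$\omega_1(a,t)=\min(t^2,a|t|),\qquad\omega_2(a,t)=aH(t).$$

**Lemma 2** *Let $(\omega,\nu)$ be either $(\omega_1,\ln\ln(16+R^2))$ or $(\omega_2,\ln(2+R^2))$. Let $E$ have dimension $r$. For $j$ in a finite set $I$, suppose that $a_j\in[0,1/2]$, $\|x_j\|\le R$ and $\operatorname{dist}(x_j,E)^2\le3$. For a $\theta_0$-random $W\subseteq I$, there is a set $D$ with $\mathbf E|D|\le C(r\nu+\sum_ja_j^2)$ such that*

$$\sum_{j\in T}a_j|\Delta_j|\le\frac12\|\Delta\|^2+\frac16\sum_{i\in I\setminus T}\omega(a_i,\Delta_i)$$

*whenever $T\subseteq W\setminus D$ and $|\Delta_j|\ge1/2$ on $T$.*

**Proof** For $l\ge0$, let $t_l=2^{-(5/4)^l}$ in the first case and $t_l=2^{-1-l/4}$ in the second. In both cases $t_{l+1}\ge t_l^{5/4}$, and there is a universal $c_0>0$ with $c_0\sum_lt_l^{1/4}\le1/4$. Indices with $a_j=0$ contribute nothing. Divide the others into levels $I_l=\{j:t_{l+1}<a_j\le t_l\}$.

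Fix a level. Write $t=t_l$, $\tau=t_{l+1}$ and $\zeta=(c_0t^{1/4}/\tau)^{1/2}$. Apply Lemma 1 to

$$v_j=\frac{4a_j}{\tau\zeta}x_j\quad(j\in I_l),\qquad h=\zeta\Delta.$$

The square of the multiplier of $x_j$ is at most $Ct^{1/2}$. Use the zero subspace if $t^{1/4}R^2\le1$, and use $E$ otherwise. In either case, the squared distance of $v_j$ from the subspace is at most $Ct^{1/4}$. The twentieth power of the distance is then at most $Ct^{5/2}\le Ca_j^2$. At most $C\nu$ levels use $E$, so the union $D$ of the deleted sets has the stated expected size.

For $j\in T\cap I_l$, we have $|\langle v_j,h\rangle|=4a_j|\Delta_j|/\tau\ge2$. Also $\tau H(4a_i\Delta_i/\tau)\le32\,\omega(a_i,\Delta_i)$ on $I_l$, because $a_i^2\le\tau$ in the first case and $a_i\le2\tau$ in the second. Multiply (6) by $\tau/4$ and sum over the levels:

$$\sum_{j\in T}a_j|\Delta_j|\le\frac14\|\Delta\|^2+\frac1{12}\sum_{i\in I}\omega(a_i,\Delta_i).$$

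Since $\omega(a,t)\le a|t|$, the terms with $i\in T$ can be absorbed into the left side. ■

We now turn to the estimator. Concatenate feature vectors for $\mathbf K_0$ and $\mathbf K-\mathbf K_0$, and divide them by $\sqrt{\lambda n}$. Denote the resulting vectors again by $x_j$. The first block of coordinates is a subspace $E$ of dimension at most $r$. The set $V_0=\{j:\operatorname{dist}(x_j,E)\le1\}$ omits a fraction $\pi$ of the nodes.

Consider a scalar problem in which node $j$ has a convex loss $\psi_j:\mathbb R\to[0,\infty)$ and an error set $\mathcal E_j\subseteq\mathbb R$. For a set $Z$ of any size, let

$$w(Z)=\arg\min_w\Big[\sum_{j\in Z}\psi_j(\langle w,x_j\rangle)+\|w\|^2\Big],\qquad f_j=\langle w(Z),x_j\rangle.$$

Fix subgradients $\beta_j\in\partial\psi_j(f_j)$ with $2w(Z)+\sum_{j\in Z}\beta_jx_j=0$. Define

$$B_j(t)=\psi_j(f_j+t)-\psi_j(f_j)-\beta_jt\ge0,\qquad\operatorname{Err}(Z)=\{j\in V_0\setminus Z:f_j\in\mathcal E_j\}.$$

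Fix a pair $(\omega,\nu)$ from Lemma 2 for the rescaled vectors. If every $\psi_j$ has the form $(x-c_j)^2$, take $\omega=\omega_1$ and $\nu=1$ instead. Call $j\in Z\cap V_0$ *regular* if

$$|\beta_j|\le\tfrac12,\qquad\operatorname{dist}(f_j,\mathcal E_j)\ge\tfrac12,\qquad B_j(t)\ge\tfrac16\omega(|\beta_j|,t)\ \text{ for all }t.$$

Let

$$\mathcal C(Z)=r\nu+\#\{j\in Z\cap V_0\text{ not regular}\}+\sum_{j\text{ regular}}\beta_j^2.$$

A set $W$ of regular nodes is *light for $Z$* if

$$\sum_{j\in T}|\beta_j||\Delta_j|\le\frac12\|\Delta\|^2+\sum_{i\in Z\setminus T}B_i(\Delta_i)\tag{11}$$

whenever $T\subseteq W$ and $|\Delta_j|\ge1/2$ on $T$. Subsets of light sets are light.

We will need one fact about leverages. Let a set of nodes have Gram matrix $\Gamma=\Gamma_0+\Gamma_1$, split according to $E$ and $E^\perp$. Put $h_i=1-((\mathbf I+\Gamma)^{-1})_{i,i}$. The matrix $(\mathbf I+\Gamma_1)^{-1}-(\mathbf I+\Gamma)^{-1}$ is positive semi-definite, with rank at most $r$ and norm at most one. Let $d_i\ge0$ be its diagonal entries. Since $((\mathbf I+\Gamma_1)^{-1})_{i,i}\ge1/(1+(\Gamma_1)_{i,i})$,

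$$h_i\le\tfrac12+d_i\quad(i\in V_0),\qquad\sum_id_i\le r.\tag{12}$$

**Lemma 3** *For $0<\theta\le\theta_0/2$, a $\theta$-random subset of $Z\cap V_0$ is light for $Z$ with probability at least $e^{-C\theta\mathcal C(Z)}$.*

**Proof** We first show that a $\theta_0$-random subset becomes light after deleting a set $D$ with $\mathbf E|D|\le C\mathcal C(Z)$. Delete the nodes that are not regular. Except in the squared loss case, the claim then follows from Lemma 2 with $a_j=|\beta_j|$.

For squared losses, $B_i(t)=t^2$. If there are at most $4r$ regular nodes, delete them all. Otherwise choose a set $G$ of $4r$ regular nodes that maximizes the determinant of $\mathbf A=\mathbf I+\sum_{i\in G}x_ix_i^T$.

Let $j\notin G$ be regular, and compute leverages in $G\cup\{j\}$. Removing node $i$ multiplies the determinant by $1-h_i$, so $h_j$ is the smallest leverage. By (12), $h_j\le3/4$. Therefore $x_j^T\mathbf A^{-1}x_j=h_j/(1-h_j)\le3$.

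Delete $G$, and apply Lemma 2 to the remaining regular nodes, with vectors $\mathbf A^{-1/2}x_j$, direction $\mathbf A^{1/2}\Delta$ and the zero subspace. Since $\|\mathbf A^{1/2}\Delta\|^2=\|\Delta\|^2+\sum_{i\in G}B_i(\Delta_i)$, this gives (11).

Finally, obtain a $\theta$-random set by keeping each element of the $\theta_0$-random set with probability $\theta/\theta_0$. It is light if it avoids $D$. By Jensen's inequality, this has probability at least

$$\mathbf E(1-\theta/\theta_0)^{|D|}\ge e^{-2\theta\mathbf E|D|/\theta_0}.\qquad■$$

**Lemma 4** *Let $X=|\operatorname{Err}(Z_n)|/(m-n)$, and let $Z_{n+1}$ be a uniformly random set of $n+1$ nodes. For a universal $c_1>0$,*

$$\mathbf EX\le\frac{C\,\mathbf E\,\mathcal C(Z_{n+1})}{n+1},\qquad\mathbf E\exp\Big(c_1n_*\Big[X-\frac{C\,\mathcal C(Z_n)}n\Big]\Big)\le2.$$

**Proof** Fix a set $U$ and $0<\theta\le\theta_0/2$. Let $W$ be a $\theta$-random subset of $U\cap V_0$. For each $T\subseteq U$ with $T\subseteq\operatorname{Err}(U\setminus T)$, consider the event that $T\subseteq W$ and $W\setminus T$ is light for $U\setminus T$. We show that these events are disjoint.

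Suppose they occur for both $T$ and $T'\ne T$. Put $Z=U\setminus T$, $Z'=U\setminus T'$ and $\Delta=w(Z')-w(Z)$. Primes will refer to $Z'$. Subtract the two stationarity equations and take the inner product with $\Delta$:

$$2\|\Delta\|^2+\sum_{i\in Z\cap Z'}\big[B_i(\Delta_i)+B_i'(-\Delta_i)\big]=\sum_{j\in T'\setminus T}\beta_j\Delta_j-\sum_{j\in T\setminus T'}\beta'_j\Delta_j.$$

Each node on the right is regular for one solution and an error for the other, so it has $|\Delta_j|\ge1/2$. In particular $\Delta\ne0$.

Apply (11) for $Z$ to $(T'\setminus T,\Delta)$, and for $Z'$ to $(T\setminus T',-\Delta)$. This bounds the right side by $\|\Delta\|^2$ plus the sum on the left. Hence $\Delta=0$, a contradiction.

Disjointness and Lemma 3 give

$$\sum_{T\subseteq U:\ T\subseteq\operatorname{Err}(U\setminus T)}\theta^{|T|}e^{-C\theta\mathcal C(U\setminus T)}\le1.\tag{13}$$

Keep only the empty set and the singletons in (13), and compare first-order terms as $\theta\to0$. This shows that at most $C\mathcal C(U)$ nodes $j\in U$ satisfy $j\in\operatorname{Err}(U\setminus\{j\})$. Averaging over $U=Z_{n+1}$ proves the first claim.

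For the second claim, let $u=m-n$. Sum the terms of (13) with $|T|=k$ over all $U$ of size $n+k$:

$$\mathbf E\Big[\binom{uX}k\theta^ke^{-C\theta\mathcal C(Z_n)}\Big]\le\binom m{n+k}\Big/\binom mn\le\Big(\frac un\Big)^k.$$

Multiplying by $(n/(2u))^k$ and summing over $k$ yields

$$\mathbf E\Big[\Big(1+\frac{\theta n}{2u}\Big)^{uX}e^{-C\theta\mathcal C(Z_n)}\Big]\le2.$$

Take $\theta=\theta_0n_*/(2n)$, and use $\ln(1+t)\ge t/2$ for $t\in[0,1]$. ■

It remains to bound $\mathcal C$ for each loss. Let

$$J(Z)=\min_f\Big[\sum_{j\in Z}\phi(f_j,y_j)+\lambda nf^T\mathbf Q_{\mathbf K}f\Big].$$

This is the sum of the optimal values $J_k(Z)$ of the $K$ scalar problems.

*Hinge loss.* For class $k$, put $s_j=2\delta_{k,y_j}-1$ and $\mathcal E_j=\{x:s_jx\le0\}$, and use $\omega_1$. A misclassified node is an error for at least one class.

If $|\beta_j|\le1/2$, then $s_jf_j\ge1$ and $B_j(t)\ge|\beta_j||t|$. Such a node of $Z\cap V_0$ is therefore regular. Also $\psi_j(f_j)=|\beta_j|+\beta_jf_j$, so stationarity gives

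$$\sum_{j\in Z}|\beta_j|=\sum_{j\in Z}\psi_j(f_j)+2\|w(Z)\|^2\le2J_k(Z).$$

Hence $\mathcal C(Z)\le r\nu+2\sum_j|\beta_j|\le r\nu+4J_k(Z)$.

*Logistic loss.* Use the same error sets, with $\omega_2$. If $s_jf_j\ge1/2$, then $|\beta_j|\le1/2$ and $\psi_j''(f_j)\ge|\beta_j|/2$. Since $|\psi_j'''|\le\psi_j''$,

$$B_j(t)\ge\psi_j''(f_j)(e^{-|t|}+|t|-1)\ge|\beta_j|H(t)/6.$$

Such a node of $Z\cap V_0$ is regular. Every other node of $Z\cap V_0$ has loss at least $1/3$, and $\beta_j^2\le\psi_j(f_j)$ always. Hence $\mathcal C(Z)\le r\nu+3J_k(Z)$.

*Least squares.* For $\sigma\in\{\pm1\}^K$, take $\psi_j(x)=(x-\sigma_{y_j})^2$ and $\mathcal E_j=\{x:|x-\sigma_{y_j}|\ge1\}$. By linearity, the residual of this scalar problem is $\langle\sigma,\hat f_j-e_{y_j}\rangle$. Nodes of $Z\cap V_0$ with $|\beta_j|\le1/2$ are regular, so $\mathcal C(Z)\le r+4\sum_j\beta_j^2$. For uniform $\sigma$, this gives $\mathbf E_\sigma\mathcal C(Z)\le r+16J(Z)$.

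If $j$ is misclassified, two coordinates of $\hat f_j-e_{y_j}$ differ by at least one. Their signs in $\sigma$ are opposite with probability $1/2$, and the contribution of the other coordinates is independent and symmetric. Thus $j$ is an error of the scalar problem with probability at least $1/4$.

*Combining the scalar problems.* Let $Y$ be the number of misclassified unlabeled nodes in $V_0$, divided by $m-n$. Average Lemma 4 over the classes, or over $\sigma$ for least squares. Apply Jensen's inequality to the exponential bound, followed by Markov's inequality. We obtain

$$\mathbf EY\le C\,\frac{\mathbf EJ(Z_{n+1})+\bar Kr\nu}{n+1}$$

and, with probability at least $1-\delta/3$,

$$Y\le C\Big[\frac{J(Z_n)+\bar Kr\nu}n+\frac{\bar K\ln(6/\delta)}{n_*}\Big].$$

For every $f$, we have $\mathbf EJ(Z_{n+1})\le(n+1)\mathcal R(f)$. The nodes outside $V_0$ add at most $\pi$ to the expected error. This proves the bound in expectation.

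For the high-probability bound, we use the fact that a sum sampled without replacement has exponential moments no larger than the same sum sampled with replacement [9, Theorem 4]. Since $e^t\le1+2t$ on $[0,1]$, a mean of $N$ sampled numbers in $[0,M]$ is at most twice its expectation plus $M\ln(3/\delta)/N$, except with probability $\delta/3$.

Apply this to the losses of $f$ on $Z_n$, which gives $J(Z_n)/n\le2\mathcal R(f)+M_f\ln(3/\delta)/n$. Apply it also to the indicator of $j\notin V_0$ on the unlabeled nodes. A union bound proves the second inequality of Theorem 1.

*The explicit bound (3).* Apply (12) to $Z_{n+1}$. For least squares, the leave-one-out residual at $j$ is the fitted residual divided by $1-h_j$. Misclassification requires its squared norm to be at least $1/2$. If $j\in V_0$ and $d_j\le1/7$, the fitted loss at $j$ must then be at least $\frac12(5/14)^2>1/16$. There are therefore at most

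$$16J(Z_{n+1})+|Z_{n+1}\setminus V_0|+7r$$

leave-one-out errors. Dividing by $n+1$ and taking expectations proves (3). ■

**Proof of Corollary 1** Divide the vectors by $\rho$, so that $V_0$ contains every node. Use $\psi_j(x)=M(1-s_jx)_+$, with $\omega_1$ and the hinge error sets. Choose $M\ge1$ larger than the hard-margin multipliers of the finitely many training sets. Then $w(Z)$ is the hard-margin solution. As before, nodes with $|\be�ta_j|\le1/2$ are regular, and

$$\sum_{j\in Z}|\beta_j|=2\|w(Z)\|^2\le2\rho^2\|w_*\|^2.$$

Thus $\mathcal C(Z)\le r\ln\ln(16+R^2/\rho^2)+4\rho^2\|w_*\|^2$. Lemma 4 and Markov's inequality give the result. ■

## References

[1] R. K. Ando and T. Zhang. Learning on graph with normalized Laplacian regularization. IBM Research Report RC24005, 2006.

[2] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.

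[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. In *STOC*, 2009.

[4] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[5] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

[6] S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *ALT*, 2021.

[7] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[8] M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. In *ALT*, 2008.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] R. Johnson and T. Zhang. On the effectiveness of Laplacian normalization for graph semi-supervised learning. *Journal of Machine Learning Research*, 8:1489–1517, 2007.

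[11] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[12] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

[13] A. M. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.

[14] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

[15] S. Sabato, N. Srebro, and N. Tishby. Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*, 14:2119–2149, 2013.

[16] I. Tolstikhin, G. Blanchard, and M. Kloft. Localized complexities for transductive learning. In *COLT*, 2014.

[17] Z. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3:75–80, 1987.

[18] R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24:2172–2178, 1996.

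[19] Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.
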